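\documentclass[aps]{revtex4}
\usepackage{amsmath,amsfonts,bm}

\begin{document}

\title{Sharp bounds on the loop series for vertex and factor-graph models}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The loop series of Chertkov and Chernyak writes the ratio of a partition function to its Belief-Propagation (BP) approximation as a finite sum over generalized loops. We determine how large this sum can be at the absolute minimum of the Bethe free energy, for arbitrary non-negative weights. For a general vertex model, with one binary spin on each of the $|E|$ edges of a simple graph, the sum is at most $2^{|E|/3}$. This is the exact supremum if and only if the edges can be partitioned into triangles. For an orientable vertex model the sharp bound is $2^{|E|/4}$, which is attained on the square lattice. For a factor-graph model with $n$ bits of degree at most $q$ it is $2^{n(1-1/q)}$. The bounds follow from entropy inequalities that hold for all finite alphabets. They cannot be obtained term by term: on a fixed graph with nine edges, where the whole series never exceeds $8$, a single loop contribution can be arbitrarily large.
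\end{abstract}

\maketitle

The loop calculus \cite{CCa,CCb} turns the Bethe-Peierls, or Belief-Propagation (BP), approximation into an identity. Given a solution of the BP equations with Bethe partition function $Z_0$, it provides the expansion $Z=Z_0(1+\sum_C r(C))$, where $C$ runs over the non-empty subgraphs without loose ends. In \cite{CCb} the identity is derived for three models, namely the factor-graph model, the orientable vertex model and the general vertex model. The minimum of the Bethe free energy is interpreted there as a ground state, and the loops as its excitations. This picture raises a quantitative question. \emph{By how much can all the excitations together outweigh the ground state, and does the answer distinguish the three models?}

Most rigorous comparisons of $Z$ with $Z_0$ concern special weights. One has $Z\geq Z_0$ for log-supermodular models \cite{Ruo} and for orientable models with real stable local polynomials \cite{SV}. For the permanent of an $n\times n$ matrix, Anari and Rezaei proved the sharp bound $Z\leq 2^{n/2}Z_0$ \cite{AR}, and Dong and Jain found its optimal dependence on the girth \cite{DJ}. Vontobel has studied the ratio through double covers \cite{Von}. For vertex models with arbitrary weights we know of two earlier upper bounds. Straszak and Vishnoi note that $Z\leq 2^{|E|}Z_0$ \cite[Remark 3.3]{SV}. The clamping argument of Weller and Jebara \cite{WJ} loses a factor of two for each spin fixed in order to break the cycles, and so gives $2^{|E|-|X|+1}$ on a connected graph with $|X|$ nodes. On graphs of large degree both bounds cost about one bit per edge.

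We show that the true cost is one third of a bit per edge, and one quarter on orientable graphs. This determines the worst case exactly on complete graphs that carry a Steiner triple system and on the periodic triangular and square lattices. It improves on the clamping bound whenever the average degree is at least $3$, or at least $8/3$ in the orientable case. For the vertex models covered by \cite{Ruo,SV} it yields two-sided guarantees. In particular, on simple graphs the factor $2^{|E|}$ of \cite{SV} is replaced by its fourth root.

The derivation reveals the spin configuration gradually, starting with the information that is shared by the largest number of nodes. Each stage supplies trial beliefs for the Bethe free energy, and a suitable average over the stages gives the bound. Several ingredients are borrowed. Conditioning as a source of trial states is familiar from work on the mean-field approximation \cite{JKR,Eld}. Optimization of an entropy difference over an auxiliary variable is a standard device of information theory \cite{Nai}, and the conditionally independent copy used below goes back to Zhang and Yeung \cite{ZY}. Our sequence of stages imitates the Harder-Narasimhan filtration \cite{HN}.

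The material is arranged as follows. Section \ref{sec:models} recalls the three models and states the results. Section \ref{sec:vertex} constructs the stages, derives the bounds for the two vertex models, and identifies the extremal graphs. Section \ref{sec:factor} treats the factor-graph model, and Section \ref{sec:con} lists what remains open. Appendix \ref{app:soft} deals with hard constraints in the Bethe free energy. Appendix \ref{app:example} contains the example with unbounded terms.

\section{Bounds for the factor-graph and vertex models}
\label{sec:models}

\subsection{Factor-graph model}

Let the spins $\sigma_1,\dots,\sigma_n$ take values in finite alphabets, and let
\begin{equation}
p(\bm\sigma)=Z^{-1}\prod_\alpha f_\alpha(\bm\sigma_\alpha),\qquad
Z=\sum_{\bm\sigma}\prod_\alpha f_\alpha(\bm\sigma_\alpha).
\end{equation}
Here $f_\alpha\geq0$ depends on a subset $\bm\sigma_\alpha$ of the spins, spin $i$ enters $q_i\geq1$ factors, and we assume $Z>0$. Beliefs are probability distributions $b_\alpha(\bm\sigma_\alpha)$ and $b_i(\sigma_i)$ such that $b_i$ is the marginal of $b_\alpha$ whenever $i\in\alpha$. The Bethe free energy $F$ is given by \cite{YFW}
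\begin{equation}
-F(b)=\sum_\alpha\sum_{\bm\sigma_\alpha}b_\alpha(\bm\sigma_\alpha)\ln f_\alpha(\bm\sigma_\alpha)
+\sum_\alpha H(b_\alpha)-\sum_i(q_i-1)H(b_i),
\label{F}
\end{equation}
where $H$ is the Shannon entropy in natural units and $0\ln0=0$. Throughout the paper $Z_0$ refers to the ground state,
\begin{equation}
Z_0=\exp\bigl(-\min_b F(b)\bigr).
\end{equation}
Entropies of spins, such as $H(\sigma_i)$, are taken in the exact distribution $p$.

\subsection{Vertex models}

A general vertex model is defined on a graph with node set $X$ and edge set $E$. The graph is \emph{simple}: it has no parallel edges, and no edge joins a node to itself. Each edge carries a spin $\sigma_{ab}=\sigma_{ba}$. Each node carries a factor $f_a(\bm\sigma_a)$, where $\bm\sigma_a$ collects the spins on the edges at $a$. This is a factor-graph model in which all $q_i=2$ and two factors share at most one spin. The model is orientable if $X$ splits into sets $X_L$ and $X_R$ with every edge joining the two.

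Suppose that the spins are $\pm1$ and the weights are strictly positive. Then every minimizer of $F$ has positive beliefs and solves the BP equations \cite{YFW}. At such a minimizer the loop series of \cite{CCb} reads
\begin{equation}
\frac{Z}{Z_0}=1+\sum_C r(C),\qquad
r(C)=\frac{\prod_{a\in C}\mu_a}{\prod_{(ab)\in C}(1-m_{ab}^2)},\qquad
\mu_a=\sum_{\bm\sigma_a}b_a(\bm\sigma_a)\prod_{b:\,(ab)\in C}(\sigma_{ab}-m_{ab}),
\label{series}
\end{equation}
where $m_{ab}$ is the BP magnetization of the edge. An analogous series holds for the factor-graph model. We state the results for $Z/Z_0$, which is also defined for larger alphabets and for weights with zeros.

\subsection{Sum of the loop series}

\subsubsection{General vertex model}

\noindent\textbf{Theorem 1.} \emph{Every general vertex model satisfies}
\begin{equation}
\ln\frac{Z}{Z_0}\leq\frac13\sum_{(ab)\in E}H(\sigma_{ab}).
\label{third}
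\end{equation}
\emph{In particular, $Z/Z_0\leq2^{|E|/3}$ for binary spins. On a given graph, the supremum of $Z/Z_0$ over all binary models equals $2^{|E|/3}$ if and only if $E$ can be partitioned into triangles.}

\subsubsection{Orientable vertex model}

\noindent\textbf{Theorem 2.} \emph{Every orientable vertex model satisfies}
\begin{equation}
\ln\frac{Z}{Z_0}\leq\frac14\sum_{(ab)\in E}H(\sigma_{ab}).
\label{quarter}
\end{equation}
\emph{In particular, $Z/Z_0\leq2^{|E|/4}$ for binary spins. This value is attained on every orientable graph whose edges can be partitioned into cycles of length four.}

\medskip
By Appendix \ref{app:soft}, the suprema do not change if the weights are required to be strictly positive, so they are also the suprema of the series (\ref{series}). For example, the up-pointing triangles partition the periodic $L\times L$ triangular lattice, $L\geq3$, and the supremum there is exactly $2^{L^2}$. The black plaquettes partition the periodic square lattice with even $L\geq4$, and the supremum is exactly $2^{L^2/2}$. Clamping gives $2^{2L^2+1}$ and $2^{L^2+1}$, respectively.

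\subsubsection{Factor-graph model}

\noindent\textbf{Theorem 3.} \emph{Let $q\geq2$ be an integer. If $q_i\leq q$ for all $i$, then}
\begin{equation}
\ln\frac{Z}{Z_0}\leq\frac{q-1}{q}\sum_iH(\sigma_i),
\label{fg}
\end{equation}
\emph{and for every $q$ there are binary models with $Z/Z_0=2^{n(q-1)/q}$. If, in addition, no two factors share more than one spin, the coefficient in (\ref{fg}) can be lowered to $(q-1)/(q+1)$.}

\medskip
The first part of Theorem 3 is a short consequence of Shearer's inequality. Its case $q=2$ shows that the sharp coefficient for vertex models rises to $1/2$ when parallel edges are allowed.

\section{Derivation for the vertex models}
\label{sec:vertex}

The first two subsections apply to all three models and use the factor-graph notation.

\subsection{Trial beliefs from conditioning}

By an \emph{observation} we mean a finite-valued random variable $Y$ jointly distributed with $\bm\sigma$. It may involve randomness besides $\bm\sigma$. We say that $Y'$ \emph{refines} $Y$ if $Y$ is a function of $Y'$. Put
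\begin{equation}
B(Y)=\sum_\alpha H(\bm\sigma_\alpha|Y)-\sum_i(q_i-1)H(\sigma_i|Y),\qquad
\Gamma(p)=H(\bm\sigma)-\sup_YB(Y).
\end{equation}
For each value of $Y$, the marginals of the conditional law of $\bm\sigma$ are beliefs, and so they satisfy $-F\leq\ln Z_0$. The first term of (\ref{F}) is linear in the beliefs. Averaging over $Y$ therefore gives
\[
\sum_\alpha\langle\ln f_\alpha\rangle_p+B(Y)\leq\ln Z_0 .
\]
Since $\ln Z=\sum_\alpha\langle\ln f_\alpha\rangle_p+H(\bm\sigma)$, we obtain
\begin{equation}
\ln(Z/Z_0)\leq\Gamma(p).
\label{Gamma}
\end{equation}
The weights play no further role. We shall bound $\Gamma(p)$ for an arbitrary distribution $p$.

\subsection{Decomposition of the entropy into layers}

Choose a family $A$ of factors that together contain every spin. Fix an integer $N$ and set $y_k=k/N$. Let $Y_0$ be constant. For $k=1,\dots,N$, let $Y_k$ maximize
\begin{equation}
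H(\bm\sigma|Y)-y_k\sum_{\alpha\in A}H(\bm\sigma_\alpha|Y)
\label{objective}
\end{equation}
over all refinements $Y$ of $Y_{k-1}$.

The maximum exists. Indeed, for each value of $Y_{k-1}$ a refinement amounts to writing the conditional law of $\bm\sigma$ as a finite mixture, and (\ref{objective}) averages a continuous function over the components. The graph of this function over the probability simplex is compact, and hence so is its convex hull. For $k=N$, subadditivity of entropy shows that (\ref{objective}) is never positive. We may therefore take $Y_N=(Y_{N-1},\bm\sigma)$, and we do so.

For any function $V$ of $\bm\sigma$ and $0\leq k<N$, define the information about $V$ in layer $k$ by
\begin{equation}
I_k(V)=H(V|Y_k)-H(V|Y_{k+1})=I(V;Y_{k+1}|Y_k)\geq0,\qquad
\sum_{k=0}^{N-1}I_k(V)=H(V),
\label{layers}
\end{equation}
where $I(\cdot\,;\cdot|\cdot)$ is the conditional mutual information.

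Maximality gives two inequalities. Comparing $Y_{k+1}$ with $Y_k$ at the parameter $y_{k+1}$, we find
\begin{equation}
I_k(\bm\sigma)\leq\Bigl(y_k+\frac1N\Bigr)\sum_{\alpha\in A}I_k(\bm\sigma_\alpha).
\label{upper}
\end{equation}
Comparing $Y_k$ with $(Y_k,W)$ at the parameter $y_k$, we find that every further observation $W$ obeys
\begin{equation}
y_k\sum_{\alpha\in A}I(\bm\sigma_\alpha;W|Y_k)\leq I(\bm\sigma;W|Y_k).
\label{stable}
\end{equation}
For $k=0$ this holds trivially.

The key step converts (\ref{stable}) into a statement about one factor and one layer. Fix any factor $\beta$, whether or not it belongs to $A$. Given $(\bm\sigma,Y_k)$, draw $W$ from the conditional law of $Y_{k+1}$ given $(\bm\sigma_\beta,Y_k)$ alone. Then $(\bm\sigma_\beta,Y_k,W)$ has the same law as $(\bm\sigma_\beta,Y_k,Y_{k+1})$, and $W$ is independent of $\bm\sigma$ given $(\bm\sigma_\beta,Y_k)$. Writing $\bm\sigma_{\alpha\cap\beta}$ for the spins common to $\alpha$ and $\beta$, we have
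\[
I(\bm\sigma;W|Y_k)=I(\bm\sigma_\beta;W|Y_k)=I_k(\bm\sigma_\beta),\qquad
I(\bm\sigma_\alpha;W|Y_k)\geq I(\bm\sigma_{\alpha\cap\beta};W|Y_k)=I_k(\bm\sigma_{\alpha\cap\beta}).
\]
Substitution into (\ref{stable}) yields
\begin{equation}
y_k\sum_{\alpha\in A}I_k(\bm\sigma_{\alpha\cap\beta})\leq I_k(\bm\sigma_\beta).
\label{local}
\end{equation}

Finally, we average over the stages. Put $B_k=\sum_\alpha I_k(\bm\sigma_\alpha)-\sum_i(q_i-1)I_k(\sigma_i)$, so that $B(Y_j)=\sum_{k=j}^{N-1}B_k$. Take any numbers $0\leq M_0\leq\dots\leq M_N=1$, and give stage $j$ the probability $M_j-M_{j-1}$, with $M_{-1}=0$. The mean of $B(Y_j)$ is then $\sum_kM_kB_k$, and therefore
\begin{equation}
\Gamma(p)\leq\sum_{k=0}^{N-1}\bigl[I_k(\bm\sigma)-M_kB_k\bigr].
\label{average}
\end{equation}
For the vertex models we abbreviate
\[
w_k=\sum_{(ab)\in E}I_k(\sigma_{ab}),\qquad w=\sum_kw_k=\sum_{(ab)\in E}H(\sigma_{ab}).
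\]

\subsection{Orientable vertex model}

Take $A=X_L$, and let $S_k=\sum_{a\in X_L}I_k(\bm\sigma_a)$ and $T_k=\sum_{b\in X_R}I_k(\bm\sigma_b)$. Then $B_k=S_k+T_k-w_k$. Because the graph is simple, a right node $b$ shares exactly the spin $\sigma_{ab}$ with each neighbor $a$, and nothing with the other left nodes. Summing (\ref{local}) over the right nodes gives $T_k\geq y_kw_k$.

Choose $M_k=y_k$. By (\ref{upper}),
\begin{equation}
I_k(\bm\sigma)-y_kB_k\leq\frac{S_k}{N}+y_k(w_k-T_k)
\leq\frac{S_k}{N}+y_k(1-y_k)w_k\leq\frac{S_k}{N}+\frac{w_k}{4}.
\end{equation}
The sum $\sum_kS_k=\sum_{a\in X_L}H(\bm\sigma_a)$ does not depend on $N$. Letting $N\to\infty$ in (\ref{average}) gives $\Gamma(p)\leq w/4$, which proves (\ref{quarter}).

\subsection{General vertex model}

Take $A=X$, and let $R_k=\sum_aI_k(\bm\sigma_a)$ and $R=\sum_kR_k=\sum_aH(\bm\sigma_a)$. Then $B_k=R_k-w_k$. The left side of (\ref{local}) now has one term for the node itself and one for each of its edges. Summing over the nodes gives $y_k(R_k+2w_k)\leq R_k$, that is,
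\begin{equation}
s_k\equiv(1-y_k)R_k-2y_kw_k\geq0.
\label{slack}
\end{equation}

Choose
\[
M_k=y_k+\frac{(1-y_k)(1+3y_k)}{6}.
\]
As a function of $y_k$ this has derivative $4/3-y_k>0$, and it runs from $1/6$ to $1$. By (\ref{upper}) and (\ref{slack}),
\begin{align}
I_k(\bm\sigma)-M_kB_k
&\leq\frac{R_k}{N}+M_kw_k-\frac{1+3y_k}{6}\,(2y_kw_k+s_k)\nonumber\\
&=\frac{R_k}{N}+\Bigl[\frac13-\frac{(1-3y_k)^2}{6}\Bigr]w_k-\frac{1+3y_k}{6}\,s_k .
\end{align}
Hence (\ref{average}) gives
\begin{equation}
\Gamma(p)\leq\frac w3+\frac RN-\frac16\sum_k\bigl[(1-3y_k)^2w_k+s_k\bigr].
\label{refined}
\end{equation}
Dropping the last sum and letting $N\to\infty$, we obtain $\Gamma(p)\leq w/3$, which proves (\ref{third}).

\subsection{Extremal graphs}

\subsubsection{Models that attain the bounds}

Suppose that all weights are $0$ or $1$. Suppose also that the edges at each node split into two groups, each of which determines $\bm\sigma_a$ on the support of $f_a$. All beliefs with finite $F$ then satisfy $H(b_a)\leq\frac12\sum_bH(b_{ab})$, where the sum is over the neighbors of $a$. Summing over the nodes gives $F\geq0$. Beliefs concentrated on one allowed configuration have $F=0$, and so $Z_0=1$.

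If $E$ is partitioned into cycles of length $\ell$, let $f_a$ require equal spins on the two edges of each cycle through $a$. This model has the property above, and for binary spins $Z=2^{|E|/\ell}$. The cases $\ell=3$ and $\ell=4$ attain the bounds of Theorems 1 and 2.

The orientable bound is attained in other ways too. On the complete bipartite graph $K_{2m,2m}$, let every node impose the same binary linear code $\{(u,Pu)\}$, where $P$ is an invertible $m\times m$ matrix over $\mathbb F_2$. The allowed configurations form a product code. Thus $Z=2^{m^2}=2^{|E|/4}$, and again $Z_0=1$.

\subsubsection{Necessity of a triangle partition}

Assume that the supremum of $Z/Z_0$ over binary models on a graph equals $2^{|E|/3}$. For a fixed conditional law of $Y$ given $\bm\sigma$, the quantity $H(\bm\sigma)-B(Y)$ is continuous in $p$. Thus $\Gamma$ is upper semicontinuous and attains its maximum at some $p$. By (\ref{Gamma}) and the bound just proved,
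\[
\tfrac13|E|\ln2\leq\Gamma(p)\leq\tfrac13w\leq\tfrac13|E|\ln2 .
\]
So every spin is unbiased under $p$, and $\Gamma(p)=w/3$. We extract the triangles from $p$ in three steps.

\emph{The layers concentrate at $y=1/3$.} By (\ref{refined}), $\sum_k[(1-3y_k)^2w_k+s_k]\leq6R/N$. Since $\sum_kw_k=w$, the Cauchy-Schwarz inequality gives
\begin{equation}
\sum_k\bigl[|1-3y_k|\,w_k+s_k\bigr]\to0\qquad(N\to\infty).
\label{conc}
\end{equation}
Shearer's inequality \cite{CGFS} states that if every spin lies in $q$ of the sets $\bm\sigma_\alpha$, then $qH(\bm\sigma)\leq\sum_\alpha H(\bm\sigma_\alpha)$. We apply it with $q=2$, conditionally on $Y_k$. The maximum of (\ref{objective}) is non-negative, since $\bm\sigma$ can be revealed completely. For $y_k>1/2$ this forces $\sum_aH(\bm\sigma_a|Y_k)=0$, and then $R_k=w_k=0$. For $y_k\leq1/2$, the definition (\ref{slack}) gives
\[
|R_k-w_k|=\frac{|(3y_k-1)w_k+s_k|}{1-y_k}\leq2\bigl[|1-3y_k|\,w_k+s_k\bigr].
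\]
Hence $\sum_k|R_k-w_k|\to0$, and in particular $R=w$.

Now fix $0<y<1/3$ and take $k=\lfloor yN\rfloor$. By (\ref{conc}), $\sum_{j<k}w_j\to0$, and therefore $\sum_{j<k}R_j\to0$. Then (\ref{upper}) shows that $I(\bm\sigma;Y_k)\to0$. Conditioning on $Y_k$ changes the entropy of any function of $\bm\sigma$ by at most this amount. Letting $N\to\infty$ and then $y\to1/3$ in (\ref{stable}), we find
\begin{equation}
D(W)\equiv3H(W)-\sum_{c\in X}I(\bm\sigma_c;W)\geq0
\label{D}
\end{equation}
for every function $W$ of $\bm\sigma$.

\emph{Two nodes depend on each other only through their common edge.} Using $R=w$ and summing over ordered pairs,
\[
\sum_bD(\bm\sigma_b)=2w-\sum_{a\neq b}I(\bm\sigma_a;\bm\sigma_b).
\]
For neighbors, $I(\bm\sigma_a;\bm\sigma_b)=H(\sigma_{ab})+I(\bm\sigma_a;\bm\sigma_b|\sigma_{ab})$, and the terms $H(\sigma_{ab})$ already add up to $2w$. It follows from (\ref{D}) that every $D(\bm\sigma_b)$ vanishes. It also follows that $\bm\sigma_a$ and $\bm\sigma_b$ are independent for distinct non-neighbors, and independent given $\sigma_{ab}$ for neighbors.

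For an edge $(ab)$, this conditional independence implies
\begin{align*}
H(\bm\sigma_a,\bm\sigma_b)+H(\sigma_{ab})&=H(\bm\sigma_a)+H(\bm\sigma_b),\\
I(\bm\sigma_c;\bm\sigma_a,\bm\sigma_b)+I(\bm\sigma_c;\sigma_{ab})&\geq I(\bm\sigma_c;\bm\sigma_a)+I(\bm\sigma_c;\bm\sigma_b)
\end{align*}
for every node $c$. The second line follows from the chain rule, because
$I(\bm\sigma_c;\bm\sigma_b|\bm\sigma_a)=I(\bm\sigma_c,\bm\sigma_a;\bm\sigma_b|\sigma_{ab})\geq I(\bm\sigma_c;\bm\sigma_b|\sigma_{ab})$.
Consequently $D(\bm\sigma_a,\bm\sigma_b)+D(\sigma_{ab})\leq D(\bm\sigma_a)+D(\bm\sigma_b)=0$. By (\ref{D}), $D(\sigma_{ab})=0$, which means
\begin{equation}
\sum_{c\neq a,b}I(\bm\sigma_c;\sigma_{ab})=\ln2 .
\label{one}
\end{equation}

\emph{Each edge selects one triangle.} Suppose that the term of a node $c$ in (\ref{one}) is positive. Then $c$ is a neighbor of both $a$ and $b$. By the previous step, any two of the spins $\sigma_{ab},\sigma_{bc},\sigma_{ca}$ are independent given the third. As the spins are unbiased, each of their three pair correlations equals the product of the other two. So either all three correlations vanish or all three are $\pm1$. The first possibility is excluded, since $I(\sigma_{ac};\sigma_{ab})=I(\bm\sigma_c;\sigma_{ab})>0$.

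Call a triangle \emph{locked} if its three spins agree up to fixed signs. We have shown that the term of $c$ in (\ref{one}) is $\ln2$ when $abc$ is a locked triangle, and zero otherwise. Every edge therefore lies in exactly one locked triangle. This completes the proof of Theorem 1.

\section{Derivation for the factor-graph model}
\label{sec:factor}

Attaching a factor identically equal to one to a single spin changes neither $Z$ nor $F$. It also creates no pair of factors with two common spins. We may thus assume that $q_i=q$ for all $i$. Write $w=\sum_iH(\sigma_i)$.

For a constant observation, Shearer's inequality gives $B\geq qH(\bm\sigma)-(q-1)w$. For the observation $Y=\bm\sigma$ one has $B=0$. Averaging these with weights $1/q$ and $1-1/q$ gives $\Gamma(p)\leq(1-1/q)w$, which proves (\ref{fg}).

For sharpness, take $q$ bits and $q$ identical factors, each requiring the product of all the bits to be $+1$. Then $Z=2^{q-1}$. Any $q-1$ bits determine the last one, so all beliefs with finite $F$ satisfy $H(b_\alpha)\leq(1-1/q)\sum_iH(b_i)$. Hence $F\geq0$, with equality for beliefs concentrated on one configuration, and $Z_0=1$. Disjoint copies give arbitrarily large examples.

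Suppose now that two factors share at most one spin. Let $A$ consist of all the factors, and put $R_k=\sum_\alpha I_k(\bm\sigma_\alpha)$ and $w_k=\sum_iI_k(\sigma_i)$. Each spin of a factor $\beta$ lies in $q-1$ other factors, and these are different for different spins of $\beta$. Summing (\ref{local}) over $\beta$ therefore gives $(1-y_k)R_k\geq q(q-1)y_kw_k$. With $M_k=y_k+(1-y_k)/(q+1)$, inequality (\ref{upper}) yields
\begin{equation}
I_k(\bm\sigma)-M_kB_k\leq\frac{R_k}{N}+(q-1)M_kw_k-\frac{(1-y_k)R_k}{q+1}
\leq\frac{R_k}{N}+\frac{q-1}{q+1}\,w_k .
\end{equation}
Summing over $k$ and letting $N\to\infty$ completes the proof of Theorem 3.

\section{Conclusions}
\label{sec:con}

The loop series has the same form in the three models, but its largest possible sum differs. When every spin enters two factors, the sharp exponent per spin is $1/2$ if parallel edges are allowed, $1/3$ on simple graphs and $1/4$ on simple orientable graphs. In each case it is the reciprocal of the length of the shortest permitted cycle. Thus, on a graph whose edges split into such cycles, no choice of weights makes the full family of branching and overlapping loops contribute more than those cycles do when they are decoupled. Since recognizing graphs with a triangle partition is NP-complete \cite{Hol}, so is deciding whether the binary bound of Theorem 1 is tight on a given graph.

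We have not determined the exponent for graphs of girth $\gamma\geq5$. Disjoint cycles show that it is at least $1/\gamma$. Inequality (\ref{local}) involves only the nearest neighbors of a node, and we do not know whether the exponent even tends to zero as $\gamma$ grows. We also do not know whether $1/4$ holds for all triangle-free graphs, or whether the coefficient $(q-1)/(q+1)$ in Theorem 3 is optimal for $q\geq3$.

\appendix

\section{Bethe free energy with softened constraints}
\label{app:soft}

Replace every $f_\alpha$ by $f_\alpha+\varepsilon$, and denote the resulting free energy by $F_\varepsilon$. For $\varepsilon>0$ it is continuous on the compact set of beliefs. As $\varepsilon\downarrow0$ it increases pointwise to $F$, which may be infinite.

Let $b_\varepsilon$ minimize $F_\varepsilon$, and let $b_\varepsilon\to b$ along a sequence $\varepsilon\to0$. For $\varepsilon<\varepsilon'$ we have
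\[
F_{\varepsilon'}(b_\varepsilon)\leq\min F_\varepsilon\leq\min F .
\]
Letting $\varepsilon\to0$ and then $\varepsilon'\to0$ gives $F(b)\leq\lim_{\varepsilon\to0}\min F_\varepsilon\leq\min F$. Hence $Z_0$ converges to its value for the original model, and every limit point of ground states is a ground state. Since $Z$ converges as well, every value of $Z/Z_0$ is a limit of values for strictly positive weights.

\section{Three-triangle example}
\label{app:example}

Here we show that individual terms of (\ref{series}) are unbounded at the ground state of models on one fixed graph. Take three triangles with a common node $c$. There are nine edges, so the sum of the series lies in $(0,8]$.

Each of the six outer nodes requires its two spins to be equal. At $c$, let $x,x'$ be the two spins of the first triangle. Write $z=+$ or $z=-$ when the other four spins at $c$ all have that sign. For $0<\theta\leq1$ and $K=1/(6\theta)$, put
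\begin{equation}
f_c=\begin{cases}
1,& z=-,\ x=x',\\
\theta,& z=-,\ x\neq x',\\
K,& z=+,\ (x,x')=(-,+),\\
0,&\text{otherwise}.
\end{cases}
\end{equation}

We first find the ground state. Beliefs with finite $F$ have equal edge marginals around each triangle. The pairs $(x,x')=(+,-)$ and $(-,+)$ thus have the same probability $s\leq1/2$ under $b_c$. Let $t\leq s$ be the probability of $z=+$. With $h$ the binary entropy function and $H(x'|x)$ evaluated in $b_c$, formula (\ref{F}) becomes $-F=\Phi_1+\Phi_2$, where
\[
\Phi_1=H(x'|x)+2s\ln\theta,\qquad
\Phi_2=s\,h(t/s)-2h(t)+t\ln(K/\theta),
\]
and $\Phi_2=0$ when $t=0$. We have
\[
\Phi_1\leq h(2s)+2s\ln\theta\leq\ln(1+\theta),
\]
with equality throughout exactly when $2s=\theta/(1+\theta)$ and $x$ is unbiased.

For $t>0$, the estimates $u\ln(1/u)\leq h(u)\leq u\ln(e/u)$, of which the first is strict for $0<u<1$, give
\[
\Phi_1\leq2s\ln\frac{e\theta}{2s},\qquad \Phi_2<t\ln\frac{estK}{\theta}.
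\]
If the last logarithm is not positive, then $-F<\ln(1+\theta)$. If it is positive, we may replace $t$ by $s$ and obtain $-F<s\ln(e^3\theta K/4)=s\ln(e^3/24)<0$. The ground state is therefore unique. It has $t=0$, its belief $b_c$ is proportional to $f_c$ on the four states with $z=-$, and $Z_0=1+\theta$.

Now soften the model as in Appendix \ref{app:soft} and take any ground state. It is a BP solution, so there are fields $\eta_{ab}$ with $b_a\propto(f_a+\varepsilon)\exp(\sum_b\eta_{ab}\sigma_{ab})$ and $m_{ab}=\tanh(\eta_{ab}+\eta_{ba})$. Let $(ca)$ be the edge that carries $x$. As $\varepsilon\to0$, the beliefs converge to those just found. Comparing two states with $z=-$ that differ only in $x$ shows that $\eta_{ca}\to0$. Since $m_{ca}\to0$, we also have $\eta_{ac}\to0$.

In the derivation of \cite{CCb}, the constraint $\sigma_{ca}=\sigma_{ac}$ is written as a sum of two terms. Keeping only the first of them,
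\[
\frac{\exp(\eta_{ca}\sigma_{ca}+\eta_{ac}\sigma_{ac})}{2\cosh(\eta_{ca}+\eta_{ac})},
\]
retains exactly the bare term and the loops that avoid $(ca)$. This expression tends to $1/2$, and $x$ and $x'$ are then summed independently. Hence
\begin{equation}
1+\sum_{C\not\ni(ca)}r(C)\;\longrightarrow\;\frac{2+2\theta+K}{2(1+\theta)}\geq1+\frac{1}{24\theta}.
\end{equation}
Only three loops avoid $(ca)$: the second triangle, the third triangle and their union. The term of a single triangle is a product of three correlation coefficients, so its modulus is at most one. The term of the union therefore exceeds $1/(24\theta)-3$ for small $\varepsilon$, and it is unbounded as $\theta\to0$.

\end{document}
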